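\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\tp}{\tilde p}
\newcommand{\hp}{\hat p}
\newcommand{\tL}{\tilde L}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cee}{\mathrm{CEE}}
\newcommand{\mee}{\mathrm{MEE}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{Causal Excursion Effects of Categorical Treatments:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micro-randomized trials often compare several versions of a mobile health treatment. Lin and Qian (2025) proved that a weighted and centered least squares estimator of the effects of such treatments is asymptotically normal, with a consistent sandwich variance, even if the outcome model is wrong and the numerators of the weights are estimated. We give a short proof of this theorem under explicit regularity conditions. After inverse probability weighting, the residual has the same mean at every treatment level, so it is orthogonal to the centered treatment. One exact linear equation then gives the limit distribution, for fixed and estimated numerators together. The same observation yields the type I error and power guarantees for their sample size formula, with a few corrections to the printed statement.
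\end{abstract}

\section{Introduction}

A micro-randomized trial (MRT) assigns treatment to each participant many times, to learn when a mobile health intervention helps \cite{liao}. Its usual estimand is the causal excursion effect, which Boruvka et al.\ \cite{boruvka} estimated by weighted and centered least squares. Many trials have more than two treatment levels. Xu et al.\ \cite{xu} studied such trials with randomization probabilities that depend only on time. Lin and Qian \cite{lq} allowed history-dependent randomization, effect moderators, and outcomes that span several decision points. They later treated binary outcomes with a different estimator \cite{lq2}.

The main result of \cite{lq} is its Theorem 1, on asymptotic normality. The proof there expands the mean of the estimating function over three groups of treatment levels and collects coefficients until they cancel. It then applies general consistency and normality theorems for Z-estimators and extracts one block of the joint covariance matrix. For variance estimation, for parametric numerators, and for nonparametric numerators, it refers to separate results in other papers.

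We prove all parts of the theorem with two observations. First, the causal model says exactly that the mean residual does not depend on the treatment level. The mean of the estimating function is therefore a covariance with a constant, and no expansion is needed. Second, the estimation error solves a linear equation whose right side is a centered empirical average, whatever the fitted nuisance parameters are. This removes the Z-estimation theorems and the joint covariance matrix. With fixed numerators, the only limit theorems needed are the law of large numbers and the central limit theorem. Estimated numerators need two textbook properties of Donsker classes, and neither is needed under cross-fitting.

The ingredients have earlier sources. Viewing weights as a change in the law of treatment is standard \cite{rhb,freedman}. Removing the effect to equalize means across treatment levels is the idea of g-estimation \cite{robins}, and centering for robustness comes from \cite{liao,boruvka}. Cheng, Bell and Qian \cite{cbq} developed general theorems for estimating functions that are unbiased at every nuisance value, and placed the two-level estimator in their framework; see also \cite{newey}. We use their principle, but not their theorems. Solving linear scores directly and cross-fitting are familiar from \cite{dml}. Our contribution is the short argument that combines these ideas.

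Section~\ref{sec:def} sets up the problem. Section~\ref{sec:est} states the main theorem, and Section~\ref{sec:ss} its consequence for sample size. Section~\ref{sec:disc} is a discussion. The whole proof of the main theorem is in Sections~\ref{sec:lemmas} and~\ref{sec:proof} of the Supplementary Material below.

\section{Definition and Assumptions}\label{sec:def}

\subsection{Notation}

We observe $n$ independent copies of a trajectory $O=(X_1,A_1,X_2,A_2,\ldots)$. The treatment $A_t\in\{0,\ldots,K\}$ is drawn with known probabilities $p_t(a\mid H_t)$, given the history $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$. The covariates $X_t$ include an availability indicator $I_t$, and $I_t=0$ forces $A_t=0$. For $t\in[T]=\{1,\ldots,T\}$ and a fixed $\Delta\ge1$, the outcome is
\[
Y_t=y(X_{t+1},A_{t+1},\ldots,A_{t+\Delta-1},X_{t+\Delta}).
\]
Follow-up lasts long enough to observe $Y_T$. Throughout, $T$ is fixed and $0/0=0$. Decision points with $P(I_t=1)=0$ contribute nothing and are ignored.

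Write $\PP_n$ for the sample average and $\PP$ for the expectation over a new trajectory, with all estimated quantities held fixed. Put $\GG_n=\sqrt n(\PP_n-\PP)$. The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a vector or matrix.

\subsection{Potential outcomes and causal excursion effect}

Let $Y_t^a$ be the potential outcome under the observed treatments before $t$, level $a$ at $t$, and level $0$ at the next $\Delta-1$ decision points. For moderators $S_t\subset H_t$, the causal excursion effect (CEE) of level $k\in[K]$ is
\[
\cee_{tk}(S_t)=E(Y_t^k-Y_t^0\mid S_t,I_t=1).
\]

\subsection{Identification of parameters}

We use the causal assumptions of \cite{lq}.

\begin{asu}\label{asu:causal}
The following hold at every decision point.
\begin{itemize}
\item[(a)] (SUTVA.) There is no interference, and each observed variable equals its potential value under the treatments received.
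\item[(b)] (Positivity.) On $\{I_t=1\}$, $p_t(a\mid H_t)>0$ for $0\le a\le K$.
\item[(c)] (Sequential ignorability.) Given $H_t$, the treatment $A_t$ is independent of the collection of all potential values of $X_{t+1},X_{t+2},\ldots$.
\end{itemize}
\end{asu}

The law of $Y_t^a$ among available individuals is then identified through the weight
\[
w_t=\frac{I_t}{p_t(A_t\mid H_t)}\prod_{j=t+1}^{t+\Delta-1}\frac{\one(A_j=0)}{p_j(0\mid H_j)}.
\]
Lemma~\ref{lem:ipw} states and proves this standard fact.

\section{Estimating CEE for Categorical Treatment}\label{sec:est}

Let $f_t=f_t(S_t)\in\RR^p$ be given, and suppose that
\begin{equation}\label{eq:model}
\cee_{tk}(S_t)=f_t^\top\beta_k^0\qquad(t\in[T],\ k\in[K]).
\end{equation}
Stack the $\beta_k^0$ into $\beta^0\in\RR^{Kp}$. Let $g_t=g_t(H_t)\in\RR^q$ be any control variables. No model relating them to the outcome is assumed.

A \emph{numerator} $\pi$ is a family of probability vectors $\pi_t(\cdot\mid S_t)$ on $\{0,\ldots,K\}$. It determines weights $J_t$ and centered regressors $D_t=D_t(A_t)\in\RR^{Kp}$ by
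\[
I_tJ_t=\pi_t(A_t\mid S_t)\,w_t,\qquad
D_t(a)=\big(\{\one(a=k)-\pi_t(k\mid S_t)\}f_t\big)_{k\in[K]}.
\]
Stack $Z_t=(g_t,D_t)$ and $\theta=(\alpha,\beta)$ as columns, and put $r_t(\theta)=Y_t-Z_t^\top\theta$. The estimating function of \cite{lq} is
\begin{equation}\label{eq:m}
m_\pi(\theta)=\sum_t I_tJ_t\,r_t(\theta)Z_t=G_\pi\begin{pmatrix}1\\-\theta\end{pmatrix},
\qquad G_\pi=\sum_t I_tJ_t\,Z_t\,(Y_t,\ Z_t^\top).
\end{equation}
Its last $Kp$ coordinates are $\psi_\pi(\theta)=\sum_tI_tJ_tr_t(\theta)D_t$. The estimator $\hat\theta=(\hat\alpha,\hat\beta)$ solves $\PP_nm_\pi(\theta)=0$, where $\pi$ is either a fixed numerator $\tp$ or an estimate $\hp$.

Lin and Qian leave their regularity conditions unspecified. To state ours, let $|\pi-\pi'|=\max_{t,a}|\pi_t(a\mid S_t)-\pi_t'(a\mid S_t)|$, which is a function of $O$, and let
\[
R=\sum_t w_t\,(|f_t|+|g_t|)\,(|Y_t|+|f_t|+|g_t|).
\]

\begin{asu}[Regularity]\label{asu:reg}\leavevmode
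\begin{itemize}
\item[(a)] The variables $I_tY_t^a$ and $I_tg_t$ are integrable. At $\pi=\tp$, each summand of $G_\pi$ is square integrable and $Q=\sum_tE(I_tJ_tZ_tZ_t^\top)$ is invertible.
\item[(b)] (Only for an estimated numerator.) $E(R^2)<\infty$ and $\PP|\hp-\tp|^2\pto0$. With probability tending to one, $\hp$ lies in a fixed set $\Pi$ of numerators over which each entry of $G_\pi$ forms a Donsker class.
\end{itemize}
\end{asu}

\begin{thm}[Asymptotic normality; Theorem 1 of \cite{lq}]\label{thm:main}
Suppose that \eqref{eq:model} and Assumptions~\ref{asu:causal} and~\ref{asu:reg}(a) hold, and use the numerator $\tp$. With probability tending to one, $\hat\theta$ exists and is unique. Put $\theta'=(\alpha',\beta^0)$, where
\[
\alpha'=\Big\{\sum_tE(I_tJ_tg_tg_t^\top)\Big\}^{-1}\sum_tE\{I_tJ_tg_t(Y_t-D_t^\top\beta^0)\}.
\]
\begin{itemize}
\item[(i)] We have $\hat\alpha\pto\alpha'$ and $\sqrt n(\hat\beta-\beta^0)\dto N(0,M^{-1}\Sigma M^{-1})$, where
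\[
M=\sum_tE(I_tJ_tD_tD_t^\top),\qquad
\Sigma=\sum_{t,s}E\{I_tI_sJ_tJ_s\,r_t(\theta')r_s(\theta')D_tD_s^\top\}.
\]
\item[(ii)] Define $\hat M$ and $\hat\Sigma$ by replacing $E$ with $\PP_n$ and $\theta'$ with $\hat\theta$. Then
\[
\hat M^{-1}\hat\Sigma\hat M^{-1}\pto M^{-1}\Sigma M^{-1}.
\]
\item[(iii)] If Assumption~\ref{asu:reg}(b) also holds, these conclusions remain true when $\hat\theta,\hat M,\hat\Sigma$ are computed with $\hp$, and $\alpha',M,\Sigma$ with its $L_2$ limit $\tp$.
\end{itemize}
\end{thm}

\begin{rmk}[Scope of the regularity conditions]\label{rmk:reg}
The parameter space need not be compact, the data need not be bounded, and $\hp$ may converge at any rate to any numerator. The Donsker condition covers smooth parametric models and the usual nonparametric smoothness classes. For bounded data and weights, it holds whenever the numerators themselves range over Donsker classes, the type of condition used in \cite[Theorem 3.5]{cbq}. It can be omitted if $\hp$ is cross-fitted. Some such condition is needed, since even uniform convergence of $\hp$ does not imply (iii). Section~\ref{sec:reg} verifies these statements.
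\end{rmk}

\section{Sample Size Formula with Categorical Treatment}\label{sec:ss}

\subsection{Hypothesis, Test Statistic, and Rejection Region}

Now let $\Delta=1$ and $S_t=\emptyset$, so that the CEE is the marginal excursion effect $\mee_k(t)$. Let $g_t$ be deterministic, and let $p_t(a\mid H_t)=p_t(a)$ on $\{I_t=1\}$. Take $\tp_t=p_t$, so that $I_tJ_t=I_t$. Assume that $E(I_tY_t^2)<\infty$ and that $Q$ is invertible, which gives Assumption~\ref{asu:reg}(a).

The null hypothesis $\cH_0$ is that $L(\mee_1(t),\ldots,\mee_K(t))^\top=0$ for all $t$. After deleting redundant rows, $L$ has full row rank. Put $\tL=L\otimes\mathbb I_p$, where $\mathbb I_p$ is the identity matrix, and $l=\operatorname{rank}(\tL)$. The test of level $\eta$ rejects when
\[
\cT:=n(\tL\hat\beta)^\top(\tL\hat M^{-1}\hat\Sigma\hat M^{-1}\tL^\top)^{-1}\tL\hat\beta
>l\,F^{-1}_{l,n-q-l}(1-\eta).
\]
The results below are unchanged if $\cT$ is multiplied by a factor tending to one, or if $\hat\Sigma$ receives the small sample correction of \cite{md}.

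\subsection{Sample Size Formula Under Working Assumptions}

The working assumptions are as follows.
\begin{itemize}
\item[(WA-a)] Model \eqref{eq:model} holds.
\item[(WA-b)] $E(Y_t\mid I_t=1)=g_t^\top\alpha^0$ for some $\alpha^0$ and all $t$.
\item[(WA-c)] $\operatorname{Var}(Y_t\mid I_t=1,A_t=a)=\sigma^2>0$ for all $t$ and $0\le a\le K$.
\item[(WA-d)] The probabilities $\tau(t)=E(I_t)$ are known.
\item[(WA-e)] For $s<t$, $E(Y_t\mid I_s=I_t=1,A_s,A_t,Y_s)$ does not depend on $Y_s$.
\item[(WA-f)] For $s<t$, $I_t$ is independent of $(A_s,Y_s)$ given $I_s=1$.
\end{itemize}
The target alternative $\cH_1^*(\gamma)$ is $\beta^0=\sigma\gamma$, with $\tL\gamma\ne0$. Let $P_t$ be the covariance matrix of $(\one(A_t=k))_{k\in[K]}$ given $I_t=1$, and set
\[
V=\sum_t\tau(t)\,P_t\otimes f_tf_t^\top,\qquad
\lambda(n)=n(\tL\gamma)^\top(\tL V^{-1}\tL^\top)^{-1}\tL\gamma.
\]
For a desired power $1-b\in(\eta,1)$, the sample size is the least $n>\max(9,q+l)$ with
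\begin{equation}\label{eq:ss}
1-F_{l,n-q-l;\lambda(n)}\{F^{-1}_{l,n-q-l}(1-\eta)\}\ge1-b,
\end{equation}
where $F_{l,\nu;\lambda}$ is the noncentral $F$ distribution function. The guarantees in \cite[Theorem 2]{lq} are stated as approximations. We state them as limits.

\begin{thm}[Type I error and power]\label{thm:ss}
In this setting, under Assumption~\ref{asu:causal}, the following hold.
\begin{itemize}
\item[(i)] Under (WA-a) and $\cH_0$, if $\tL M^{-1}\Sigma M^{-1}\tL^\top$ is invertible, the rejection probability tends to $\eta$.
\item[(ii)] Under (WA-a)--(WA-f), $M^{-1}\Sigma M^{-1}=\sigma^2V^{-1}$. Fix all inputs to \eqref{eq:ss} except $\gamma$. Take any sequence of distributions satisfying these assumptions and $\cH_1^*(\gamma)$, along which $\tL\gamma\to0$ and $I_tr_t(\alpha^0,\beta^0)^2/\sigma^2$ is uniformly integrable. Then the power at the sample size \eqref{eq:ss} is at least $1-b-o(1)$.
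\end{itemize}
\end{thm}

\begin{rmk}[Corrections to the printed statement]
The degrees of freedom are printed in \cite{lq} as $\operatorname{rank}(L)$, and its Algorithm 1 has $\lambda=n\gamma^\top V^{-1}\gamma$. The correct values are $p\operatorname{rank}(L)$ and the $\lambda(n)$ above; the sequel \cite{lq2} uses the corresponding correct forms. In (WA-c) we include level $0$, as the proof in \cite{lq} does. In (WA-f) we condition on $I_s=1$. This version holds, for example, if $I_t$ is independent of $(I_s,A_s,Y_s)$. Section~\ref{sec:waf} shows that the printed, unconditional version does not give the variance formula. None of these points affects Theorem~\ref{thm:main}.
\end{rmk}

\section{Discussion}\label{sec:disc}

The proof uses two properties of the treatment coding: it has mean zero under the numerator, and its differences between levels reproduce the causal contrasts. The number of levels plays no role. The argument also shows why the control variables may depend on the whole history while the numerator is restricted to $S_t$. The control variables shift the mean residual equally at all levels, but the numerator has to come out of an expectation given $S_t$.

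Like the results of \cite{lq}, ours concern large samples with $T$ fixed. They do not measure the accuracy of the $F$ approximation in small trials.

\appendix
\section*{Supplementary Material}

\section{Technical Details for Section~\ref{sec:est}}

\subsection{Lemmas}\label{sec:lemmas}

\begin{lem}[Weighting]\label{lem:ipw}
Under Assumption~\ref{asu:causal}, if $I_t\phi(H_t,Y_t^a)$ is nonnegative or integrable, then
\[
E\{w_t\one(A_t=a)\,\phi(H_t,Y_t)\mid H_t\}=E\{I_t\,\phi(H_t,Y_t^a)\mid H_t\}.
\]
\end{lem}

\begin{proof}
We may take $\phi\ge0$. With $a_t=a$ and $a_j=0$ for $j>t$, SUTVA turns the integrand on the left into
\[
I_t\,\phi(H_t,Y_t^a)\prod_{j=t}^{t+\Delta-1}\frac{\one(A_j=a_j)}{p_j(a_j\mid H_j)}.
\]
Let $j$ be the last index. Condition on $H_j$ and on the potential covariates after time $j$. This fixes the product of all factors but the last, because where that product is nonzero the excursion agrees with the observed history $H_j$. On $\{I_t=1\}$, the last factor has conditional mean one by positivity and ignorability. Remove it and repeat.
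\end{proof}

\begin{lem}[Centering]\label{lem:center}
Assume \eqref{eq:model}, Assumption~\ref{asu:causal}, and integrability of $I_tY_t^a$ and $I_tg_t$. For every $\alpha$ and every numerator $\pi$ for which the summands of $G_\pi$ are integrable,
\[
\PP\psi_\pi(\alpha,\beta^0)=0.
\]
\end{lem}

\begin{proof}
Fix $t$, and consider the mean residual at level $a$,
\begin{equation}\label{eq:rho}
\rho_a=E(Y_t^a-g_t^\top\alpha\mid S_t,I_t=1)-D_t(a)^\top\beta^0.
\end{equation}
For every $k$ we have $\rho_k-\rho_0=\cee_{tk}(S_t)-f_t^\top\beta_k^0=0$. By Lemma~\ref{lem:ipw} and the centering of $D_t$,
\[
E\{J_tr_t(\alpha,\beta^0)D_t\mid S_t,I_t=1\}
=\sum_a\pi_t(a\mid S_t)D_t(a)\rho_a
=\rho_0\sum_a\pi_t(a\mid S_t)D_t(a)=0.\qedhere
\]
\end{proof}

Write $G=G_{\tp}$ and $\hat G=G_{\hp}$. The next lemma is needed only for part (iii). It uses two general facts about a Donsker class $\mathcal F$ with a square integrable envelope:
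\begin{itemize}
\item If $\hat h\in\mathcal F$ and $\PP\hat h^2\pto0$, then $\GG_n\hat h\pto0$ \cite[Lemma 19.24]{vdv}.
\item $\sup_{h\in\mathcal F}|(\PP_n-\PP)h^2|\to0$ in outer probability \cite[Lemma 2.10.14]{vw}.
\end{itemize}

\begin{lem}[Estimated numerator]\label{lem:plug}
Under Assumption~\ref{asu:reg}(b),
\begin{equation}\label{eq:plug}
\PP_n|\hat G-G|^2\pto0\qquad\text{and}\qquad\GG_n(\hat G-G)\pto0.
\end{equation}
\end{lem}

\begin{proof}
Each entry of $G_\pi$ is a polynomial of degree at most three in the numbers $\pi_t(a\mid S_t)\in[0,1]$, with coefficients bounded by a multiple of $R$. So for a constant $c$,
\begin{equation}\label{eq:lip}
|G_\pi|\le cR,\qquad |G_\pi-G_{\pi'}|\le cR\,|\pi-\pi'|.
\end{equation}
For every $u>0$ it follows that $\PP|\hat G-G|^2\le c^2u^2\,\PP|\hp-\tp|^2+c^2E\{R^2\one(R>u)\}$. Thus $\PP|\hat G-G|^2\pto0$. Apply the two facts to each entry of $\{G_\pi-G:\pi\in\Pi\}$.
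\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For a fixed numerator, set $\hp=\tp$, so that \eqref{eq:plug} holds trivially. The following argument then proves (i), (ii) and (iii) together.

\medskip\noindent\textbf{Step 1: Consistency.}
The matrix $Q$ is positive definite. Its diagonal blocks are therefore invertible, so $\alpha'$ and $M^{-1}$ are defined. The vector $\theta'$ solves the linear system $\PP m_{\tp}(\theta)=0$: the first $q$ equations define $\alpha'$, and the others hold by Lemma~\ref{lem:center}. By \eqref{eq:plug} and the law of large numbers, $\PP_n\hat G\pto\PP G$. The coefficients of the sample system thus converge to those of a nonsingular system. Hence $\hat\theta$ exists and is unique with probability tending to one, $\hat\theta\pto\theta'$, and $\hat M\pto M$.

\medskip\noindent\textbf{Step 2: Normality.}
The last $Kp$ sample equations read
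\begin{equation}\label{eq:exact}
\hat M\sqrt n(\hat\beta-\beta^0)=\sqrt n\,\PP_n\psi_{\hp}(\hat\alpha,\beta^0)=\GG_n\psi_{\hp}(\hat\alpha,\beta^0).
\end{equation}
The second equality is Lemma~\ref{lem:center}, which holds at every $(\pi,\alpha)$ and so at $(\hp,\hat\alpha)$. By \eqref{eq:m}, the right side consists of the last $Kp$ coordinates of $(\GG_n\hat G)(1,-\hat\alpha^\top,-\beta^{0\top})^\top$. Now $\GG_n\hat G=\GG_nG+o_p(1)=O_p(1)$ and $\hat\alpha\pto\alpha'$. So \eqref{eq:exact} equals
\[
\GG_n\psi+o_p(1),\qquad\text{where }\psi=\psi_{\tp}(\theta').
\]
Since $\PP\psi=0$ and $\PP\psi\psi^\top=\Sigma$, this converges in law to $N(0,\Sigma)$. Multiply by $\hat M^{-1}$.

\medskip\noindent\textbf{Step 3: Variance.}
Put $\hat\psi=\psi_{\hp}(\hat\theta)$. By \eqref{eq:m},
\[
|\hat\psi-\psi|\le|\hat G-G|\,(1+|\hat\theta|)+|G|\,|\hat\theta-\theta'|,
\]
so $\PP_n|\hat\psi-\psi|^2\pto0$. The Cauchy--Schwarz inequality gives $\hat\Sigma=\PP_n\hat\psi\hat\psi^\top=\PP_n\psi\psi^\top+o_p(1)\pto\Sigma$. Together with $\hat M\pto M$, this proves the theorem.\qed

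\subsection{Details for Remark~\ref{rmk:reg}}\label{sec:reg}

This subsection describes the scope of Assumption~\ref{asu:reg}(b). The proof above does not use it.

\medskip\noindent\textbf{Parametric and smooth numerators.}
Let $B\ge0$ satisfy $E(R^2B^2)<\infty$. Suppose $\Pi$ is covered by $N(\epsilon)$ sets $\{\pi:|\pi-\pi^{(j)}|\le\epsilon B\}$ with $\pi^{(j)}\in\Pi$, and that $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$. By \eqref{eq:lip}, the brackets $G_{\pi^{(j)}}\pm c\epsilon RB$ cover the $G_\pi$ entrywise. A class with a finite $L_2$ bracketing integral is Donsker \cite[Theorem 19.5]{vdv}. This applies to models that are Lipschitz in a bounded finite-dimensional parameter, with Lipschitz constant $B$, such as multinomial logistic regression. With $B=1$ it applies to H\"older balls of smoothness $s>d/2$ on $[0,1]^d$, for which $\log N(\epsilon)=O(\epsilon^{-d/s})$ \cite[Theorem 2.7.1]{vw}.

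\medskip\noindent\textbf{General Donsker numerators.}
Sums and products of uniformly bounded Donsker classes are Donsker \cite[Examples 2.10.7 and 2.10.8]{vw}. Since $G_\pi$ is polynomial in $\pi$, the condition holds if $R$ is bounded and each class $\{\pi_t(a\mid\cdot):\pi\in\Pi\}$ is Donsker.

\medskip\noindent\textbf{Cross-fitting.}
Split the individuals into a fixed number of folds. In each fold use a numerator fitted on the others, with $L_2$ limit $\tp$, and center the terms of $\GG_n$ with that numerator held fixed. As before, $E(R^2)<\infty$ gives $\PP|\hat G-G|^2\pto0$ for each fit. Given the other folds, this quantity bounds the mean of one fold's contribution to $\PP_n|\hat G-G|^2$. It also bounds the mean square of that fold's contribution to $\GG_n(\hat G-G)$. Markov's inequality gives \eqref{eq:plug}, and Steps 1--3 apply.

\medskip\noindent\textbf{Convergence alone is not enough.}
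Take $T=K=\Delta=1$ and $I=f=g=1$. Let $S$ be uniform on $(-1,1)$, let $A$ be an independent fair coin, and let $Y=\operatorname{sign}(S)$ under either treatment. With $\tp=1/2$ we have $\theta'=0$ and $M=1/4$. Put $\epsilon_n=n^{-1/5}/4$. Let $\hp(1\mid s)=1/2+\epsilon_n$ at the sample points $S_i$ with $Y_i=2A_i-1$, and let it be $1/2$ elsewhere.

Then $\hp\to\tp$ uniformly, so Step 1 still applies. Since $JD=2\hp(0\mid S)\hp(1\mid S)(2A-1)$,
\begin{align*}
\hat M\hat\beta&=\tfrac12\PP_n\{(2A-1)(Y-\hat\alpha)\}-2\epsilon_n^2\,\PP_n\{\one(Y=2A-1)(1-Y\hat\alpha)\}\\
&=O_p(n^{-1/2})-\epsilon_n^2\{1+o_p(1)\}.
\end{align*}
Hence $\sqrt n\hat\beta\to-\infty$ in probability.

\section{Technical Details for Section~\ref{sec:ss}}

\subsection{Proof of Theorem~\ref{thm:ss}}

\noindent\textbf{Step 1: Type I error.}
The $i$th constraint in $\cH_0$ is $f_t^\top\sum_kL_{ik}\beta_k^0=0$ for all $t$. The $f_t$ span $\RR^p$ because $Q$ is invertible, so $\cH_0$ says $\tL\beta^0=0$. Theorem~\ref{thm:main} gives $\cT\dto\chi_l^2$, and the critical value tends to the $1-\eta$ quantile of this law. This proves (i).

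\medskip\noindent\textbf{Step 2: Variance formula.}
Write $r_t=r_t(\alpha^0,\beta^0)$. By Lemma~\ref{lem:ipw}, $E(r_t\mid I_t=1,A_t=a)$ is the $\rho_a$ of \eqref{eq:rho}, which does not depend on $a$. Its average under $p_t$ is zero by (WA-b). Thus
\begin{equation}\label{eq:zero}
E(r_t\mid I_t=1,A_t)=0,
\end{equation}
and $\alpha'=\alpha^0$. By (WA-c), the terms of $\Sigma$ with $s=t$ sum to $\sigma^2M$. Also $M=V$ by the definition of $P_t$.

For $s<t$, let $E_*$ denote expectation given $I_s=I_t=1$ and $(A_s,A_t)$. This conditioning fixes $D_s$ and $D_t$. By (WA-e), $E_*(r_sr_t)=E_*(r_s)E_*(r_t)$. By (WA-f) and the randomization, $(I_t,A_t)$ is independent of $(A_s,Y_s)$ given $I_s=1$. So $E_*(r_s)=0$ by \eqref{eq:zero}. The terms with $s\ne t$ vanish, and $\Sigma=\sigma^2V$.

Lin and Qian, following \cite{cohn}, pass through the condition that $E_*(r_sr_t)$ is constant in $(A_s,A_t)$. That condition can replace (WA-e) and (WA-f) here too, since $E(I_tD_t\mid H_t)=0$.

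\medskip\noindent\textbf{Step 3: Power.}
Along the sequence, $n\to\infty$, because for fixed $n$ the left side of \eqref{eq:ss} tends to $\eta<1-b$. Replacing $Y_t$ by $r_t/\sigma$ changes $\hat\beta$ to $\hat\beta/\sigma-\gamma$ and $\hat\Sigma$ to $\hat\Sigma/\sigma^2$. For these new outcomes, $\theta'=0$, $M=\Sigma=V$, and $Q$ is fixed. Moreover $|G|^2$ is uniformly integrable, because the $Z_t$ are bounded. The law of large numbers and the Lindeberg central limit theorem for triangular arrays therefore apply in Section~\ref{sec:proof}. In terms of the original outcomes,
\[
\sqrt n(\hat\beta/\sigma-\gamma)\dto N(0,V^{-1}),\qquad
\hat M^{-1}\hat\Sigma\hat M^{-1}/\sigma^2\pto V^{-1}.
\]
Every subsequence has a further subsequence on which $\sqrt n\,\tL\gamma$ either converges or tends to infinity in norm. In the first case, $\cT$ and $l$ times an $F_{l,n-q-l;\lambda(n)}$ variable have the same noncentral $\chi^2_l$ limit. The power then has the same limit as the left side of \eqref{eq:ss}, which is at least $1-b$. In the second case, $\cT\pto\infty$ and the power tends to one. This proves (ii).

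\medskip
Finally, a factor tending to one changes none of these limits. The correction of \cite{md} multiplies each individual's fitted residual vector by the inverse of the identity minus that individual's block of the hat matrix. These blocks are $O_p(1/n)$ uniformly over individuals, because the $Z_t$ are bounded and $Q$ is invertible. So this correction does not change the limits either.\qed

\subsection{Why (WA-f) Conditions on Availability}\label{sec:waf}

Take $T=2$, $K=1$, $f_t=g_t=1$, $p_t(1)=1/2$, and $Y_t=\gamma(A_t-1/2)+r_t$. Let $r_1$ be a fair sign independent of $(I_1,A_1)$, and let the following three cases be equally likely:
\[
\begin{array}{c|c|c}
(I_1,A_1)&I_2&r_2\\ \hline
(0,0)&\one(r_1=-1)&2A_2-1\\
(1,0)&\one(r_1=1)&1-2A_2\\
(1,1)&\text{independent fair coin}&\text{independent fair sign}
\end{array}
\]
The three cases remain equally likely given $I_2=1$ and $A_2$. Assumptions (WA-a)--(WA-e) hold with $\sigma=1$, and $I_2$ is independent of $(A_1,Y_1)$, which is the condition printed in \cite{lq}.

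Here $V=(2/3+1/2)/4=7/24$. Only the second case contributes to $E(I_1I_2r_1r_2D_1D_2)$, which equals $(1/6)(1/4)=1/24$. Thus $\Sigma=9/24$. For every $\gamma$, the asymptotic variance is $9/7$ times the value that the sample size formula assumes.

\end{document}
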